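# Lagrangian flow map distillation without Grönwall's exponential: Polynomial Wasserstein control through the student's Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow map replaces the integration of a probability flow by one network evaluation, and the Lagrangian loss is an effective way to train it. The general Wasserstein guarantees for this loss are exponential in the Lipschitz constant of the teacher. For data of radius $R$ at noise level $\sigma$, the resulting factor can be as large as $\sigma^2e^{R^2/\sigma^2}$. We replace it by a polynomial in $R$, $1/\sigma$ and the size of the student's Jacobian. For a Gaussian base and the exact drift, our bound holds for every bounded data distribution and does not depend on the dimension. It is linear in the loss for Lipschitz students, and remains polynomial when the Jacobian is only square integrable. A second theorem, with a factor linear in the dimension, covers general interpolants, learned teachers and Lagrangian self-distillation. A two-mode example shows that polynomial dependence on the student's Jacobian is necessary.

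## 1 Introduction

Flow and diffusion models generate a sample by integrating an ordinary differential equation $\dot x_t=b_t(x_t)$, at the cost of many network evaluations. Boffi, Albergo and Vanden-Eijnden [1] proposed to learn the solution operator $X_{s,t}$ of this equation instead. Their Lagrangian loss penalizes the residual of a student map $\hat X$ in the equation. Their error bound [1, Proposition 3.9] compares the law $\hat\rho_1$ of the student's one-step samples with the target $\rho_1$:

$$
W_2^2(\rho_1,\hat\rho_1)\le e^{1+2\int_0^1|C_t|dt}\,\mathcal L_0. \tag{1.1}
$$

Here $C_t$ is a one-sided Lipschitz constant of $b_t$, and $\mathcal L_0$ is the Lagrangian loss at starting time $s=0$.

The constant in (1.1) is very large for multimodal data. Two Gaussian modes of width $\sigma$ centered at $\pm R$ already force it above $\sigma^2e^{R^2/\sigma^2}$, so the bound says nothing until the loss is exponentially small. The Eulerian loss has no such factor [1, Proposition 3.10], although the Lagrangian loss performs better in the experiments of [1, 2].

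We show that a student can suffer this exponential amplification only if its own Jacobian is exponentially large. That Jacobian can be evaluated on samples or constrained by the architecture. Our contributions are as follows.

- **A dimension-free polynomial bound.** For a Gaussian base, any Gaussian-smoothed bounded target and the exact drift, we bound the error of every student by its loss and the tail of its Jacobian (Theorem 3.4). For the linear interpolant and an $M$-Lipschitz one-step map, with $\sigma\le1$ and $R,M\ge1$, this gives
$$
W_2(\rho_1,\hat\rho_1)\le 460\,R^2M^2\sigma^{-7/2}\sqrt{\mathcal L_0}. \tag{1.2}
$$
- **Steep students and singular data.** A second moment of the Jacobian suffices for a polynomial bound with a universal exponent (Corollary 3.5). With early stopping, the result applies to every bounded target.
- **Learned teachers and self-distillation.** For a general teacher with bounded second derivatives, the two-time loss controls the error with a constant that is *linear* in $C_t$ (Theorem 3.7). This gives a polynomial guarantee for the self-distillation objective of [2].
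- **A lower bound.** For two modes on the line, there are $2M$-Lipschitz students with $W_2\ge M\sqrt{\mathcal L_0}/10$ for all $M$ from $2$ up to the exponential scale (Proposition 4.1). Hence no polynomial multiple of the loss bounds $W_2^2$ uniformly over students.

## 2 Related Work

**Guarantees for Lagrangian objectives.** The closest results are (1.1) and its extension to self-distillation in [2]. The latter has the constant $4e^{1+2\hat L}$, where $\hat L$ is the Lipschitz constant of the learned velocity. The guarantee for terminal velocity matching [3] also rests on Lipschitz constants of the velocity. Exponential factors appear in the analysis of on-policy distillation [4] and of Lagrangian training dynamics [5]. Yakovlev [6] proves statistical rates for self-distillation on Gaussian-smoothed data with a factor $\exp(O(\sigma^{-4}))$, and raises polynomial dependence on $\sigma$ as an open problem. We address the passage from loss to Wasserstein error, and do not address approximation or estimation.

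**Stability of probability flows.** Polynomial bounds are available when the data make the teacher regular, for example through posterior covariance bounds [7] or weak log-concavity [8]. For general Gaussian-smoothed bounded measures, the Lipschitz bound on the Kim–Milman map [9] is exponential in $R^2/\sigma^2$ [10]. Near-Lipschitz stability of this map in the target is known when one of the two targets is sufficiently regular [11]. Sobolev regularity of the velocity, together with compressibility bounds, gives a logarithmic modulus [12]. We make no assumption on the shape of the data.

**Lipschitz students.** Lipschitz assumptions on the student are standard for consistency models [13, 14]. In those objectives local errors are propagated by the student, so its Lipschitz constant enters directly. Lagrangian errors are propagated by the teacher's flow. Our task is therefore to transfer regularity from the student to the teacher, using a loss that contains no spatial derivatives.

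**Tools.** Backward error analysis, the Newton–Kantorovich argument and finite-time shadowing [15] are classical in numerical analysis. The expression for the drift's Jacobian through a posterior covariance is well known; see, for example, [7, 10]. Bounding third moments by a diameter times second moments is the idea behind generalized self-concordance [16]. We also use the Daleckii–Krein formula [17] and the $L^2$ bound for the Gaussian divergence [18].

## 3 Polynomial Error Bounds for Flow Maps

Appendices A and B contain the proofs for this section. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.

### 3.1 Interpolants, students and losses

Let $I_t=\alpha_tx_0+\beta_tx_1+\gamma_tz$ be a stochastic interpolant in $\mathbb R^d$, as in [1]. Thus $(x_0,x_1)$ couples the base $\rho_0$ to the target $\rho_1$, and $z$ is an independent standard Gaussian. Let $\rho_t$ be the law of $I_t$, and let $b_t(x)=\mathbb E[\dot I_t\mid I_t=x]$. As in [1], we suppose that $\dot x_t=b_t(x_t)$ has a flow map $X_{s,t}$, with $X_{0,t}(x_0)\sim\rho_t$.

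A *student* is a map $\hat X_{s,t}(x)$, defined for $s\le t$ and locally Lipschitz in $(s,t,x)$, with $\hat X_{s,s}(x)=x$. It need not be invertible. Given a *teacher* velocity $v$, define

$$
r_{s,t}(x)=\partial_t\hat X_{s,t}(x)-v_t(\hat X_{s,t}(x)),\qquad
\mathcal L_s=\int_s^1\mathbb E|r_{s,t}(I_s)|^2\,dt .
$$

The bound (1.1) is stated in [1] for the loss integrated over $s$. Its proof uses $\mathcal L_0$, which that integral does not control, so we display $\mathcal L_0$ separately throughout.

Let $\hat\rho_1$ be the law of $\hat X_{0,1}(x_0)$. We bound the error from a common seed,

$$
\mathsf{Err}=\big(\mathbb E|\hat X_{0,1}(x_0)-X_{0,1}(x_0)|^2\big)^{1/2}\ \ge\ W_2(\rho_1,\hat\rho_1).
$$

In Sections 3.2 and 3.3 the teacher is $v=b$, as in (1.1), and the base is Gaussian.

**Assumption 3.1 (Gaussian path).** *The marginals and drift are those of $I_t=\beta_ta+\sigma_tz$, where $a\sim\mu$ is independent of $z$ and $|a|\le R$. The coefficients are $C^1$, with $\sigma_t>0$, $\beta_0=0$ and $\beta_1=\sigma_0=1$. The ratio $\lambda_t=\beta_t/\sigma_t$ is nondecreasing. We set*

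$$
\sigma=\sigma_1,\qquad \Gamma=\int_0^1\sigma_t^{-2}\,dt .
$$

This covers the interpolants of [1] with independent $x_0\sim\mathsf N(0,\mathrm{Id})$ and $x_1\sim\mu*\mathsf N(0,\sigma^2\mathrm{Id})$, provided $\lambda_t$ is nondecreasing. In that case $\sigma_t^2=\alpha_t^2+\gamma_t^2+\beta_t^2\sigma^2$. The linear interpolant $(1-t)x_0+tx_1$ has $\Gamma=\pi/(2\sigma)$. The flow matching path $\beta_t=t$, $\sigma_t=1-(1-\sigma)t$ of [19] has $\Gamma=1/\sigma$.

### 3.2 The student as an approximate inverse

The forward flow can expand exponentially. When distances are measured in units of the noise, the backward flow does not expand at all, and its curvature is polynomial.

**Proposition 3.2 (Backward flow).** *Under Assumption 3.1, let $S(y)=X_{1,0}(\sigma y)$ and $K=R/\sigma$. Then $S$ is a smooth diffeomorphism with the following properties.*

*(a) For all $y$, $\|\nabla S(y)\|\le1$ and $|S(y)-y|\le K$.*

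*(b) Contracting any one index of the tensor $\partial_j\partial_kS_i(y)$ with a unit vector gives a matrix of Frobenius norm at most $K$.*

*(c) For every student, $G=\hat X_{0,1}/\sigma$ satisfies $\mathbb E|S(G(x_0))-x_0|^2\le\Gamma\mathcal L_0$.*

By (c), the student is an approximate right inverse of $S$. This alone does not make it close to $S^{-1}$, because $\nabla S$ can have exponentially small singular values. However, if $G$ has a moderate Jacobian and $S\circ G$ is close to the identity, then $G$ can rarely land where $S$ is nearly singular. The next result makes this precise.

**Proposition 3.3 (Approximate right inverses).** *Let $S$ be any smooth diffeomorphism of $\mathbb R^d$ satisfying (a) and (b) for some $K>0$. Let $G$ be locally Lipschitz and $N>0$. With $\|\cdot\|_2$ denoting the standard Gaussian $L^2$ norm,*

$$
\|G-S^{-1}\|_2\le\big(1+14K+8N+342K^2N^2\big)\|S\circ G-\mathrm{id}\|_2+4K\,\big\|(\|\nabla G\|/N-1)_+\big\|_2 .
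$$

### 3.3 Wasserstein control

Together, the two propositions give our main result.

**Theorem 3.4 (Dimension-free Lagrangian error bound).** *Let Assumption 3.1 hold and let $v=b$. For every dimension, every student and every $M>0$,*

$$
W_2(\rho_1,\hat\rho_1)\le\mathsf{Err}\le\Big(\sigma+14R+8M+\frac{342R^2M^2}{\sigma^3}\Big)\sqrt{\Gamma\mathcal L_0}+4R\sqrt{\tau(M)}, \tag{3.1}
$$

*where*

$$
\tau(M)=\mathbb E\big[(\|\nabla\hat X_{0,1}(x_0)\|/M-1)_+^2\big].
$$

If $\hat X_{0,1}$ is $M$-Lipschitz, then $\tau(M)=0$, and $W_2^2$ is linear in the loss as in (1.1). This yields (1.2). Only the Jacobian of the one-step map appears, and both $\mathcal L_0$ and $\tau(M)$ can be estimated without solving the differential equation.

A generator of multimodal data has to be steep between the modes, so an averaged condition is often more useful than a Lipschitz bound.

**Corollary 3.5 (Moments of the Jacobian).** *In Theorem 3.4, suppose that $\sigma\le1\le R$. Let $p\in[2,\infty]$, and let $B\ge1$ bound the $L^p(\rho_0)$ norm of $\|\nabla\hat X_{0,1}\|$. If $\delta=RB^2\sigma^{-3}\sqrt{\Gamma\mathcal L_0}\le1$, then*

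$$
W_2(\rho_1,\hat\rho_1)\le369\,R\,\delta^{p/(p+4)},
$$

*where the exponent is $1$ for $p=\infty$.*

The smoothing of the target can be replaced by early stopping. Let $x_1\sim\mu$ have any law supported in the ball of radius $R\ge1$, and stop the linear interpolant at $T=1-\sigma$. Rescaling $[0,T]$ to $[0,1]$ gives the flow matching path with $a=Tx_1$, and multiplies the loss $\varepsilon=\int_0^T\mathbb E|r_{0,t}(x_0)|^2dt$ by $T\le1$. Moreover, $W_2(\mu,\rho_T)\le\sigma\sqrt{d+R^2}$. Hence, if $\mathbb E\|\nabla\hat X_{0,T}(x_0)\|^2\le B^2$ with $B\ge1$, then

$$
W_2\big(\mu,\mathrm{Law}(\hat X_{0,T}(x_0))\big)\le\sigma\sqrt{d+R^2}+369R\,\big(R^2B^4\sigma^{-7}\varepsilon\big)^{1/6},
$$

provided the last bracket is at most one. For every bounded target, a loss that is inverse polynomial in $d$, $R$, $B$ and the inverse accuracy therefore suffices.

### 3.4 Learned teachers and self-distillation

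The backward flow of a learned teacher may expand, so Proposition 3.2 no longer applies. We use the other starting times $s$ in its place. The base and the coupling may now be arbitrary.

Define the *defect* of an absolutely continuous curve $y$ by $\operatorname{def}(y)=\int|\dot y_t-v_t(y_t)|dt$, where the integral runs over its domain. The teacher's excess flow matching risk is

$$
\mathcal E=\int_0^1\mathbb E|v_t(I_t)-b_t(I_t)|^2dt .
$$

**Assumption 3.6 (General teacher).** *The field $v$ is measurable and $C^1$ in $x$, and $\sup_x\|\nabla v_t(x)\|$ is integrable in $t$. In addition:*

*(i) $(v_t(x)-v_t(y))\cdot(x-y)\le C_t|x-y|^2$, with $C_t\ge0$ integrable.*

*(ii) $\|\nabla v_t(x)-\nabla v_t(y)\|\le H_t|x-y|$, with $H=\int_0^1H_t\,dt\in(0,\infty)$.*

*(iii) There is $D\ge0$ such that any two curves on $[0,1]$ with $y_0=y_0'$ satisfy $|y_1-y_1'|\le D+\operatorname{def}(y)+\operatorname{def}(y')$.*

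*(iv) For almost every $s$, $\rho_s$ is the convolution of a probability measure with $\mathsf N(0,\sigma_s^2\mathrm{Id})$, where $\sigma_s>0$ is measurable in $s$.*

Condition (iii) holds with $D=2\int_0^1\sup_x|v_t(x)|dt$ for a bounded field. It also holds with $D=2R$ for a denoiser parameterization

$$
v_t(x)=(\dot\sigma_t/\sigma_t)x+\sigma_t\dot\lambda_t\hat m_t(x),\qquad|\hat m_t|\le R,
$$

whose schedule is as in Assumption 3.1 with $\sigma_t\ge\sigma_1$. To see this, integrate the derivative of $(y_t-y_t')/\sigma_t$. Condition (iv) holds with $\sigma_s=\gamma_s$ whenever $\gamma_s>0$.

The student's local steepness and its tail are now measured by

$$
j_s(x)=\lim_{h\downarrow0}\ \sup_{t\in[s,1]}\operatorname{Lip}\big(\hat X_{s,t}|_{B(x,h)}\big),\qquad
\tau_s(M)=\mathbb E\big[(j_s(I_s)/M-1)_+\big].
$$

For a $C^1$ student, $j_s(x)=\sup_t\|\nabla\hat X_{s,t}(x)\|$.

**Theorem 3.7 (Two-time Lagrangian error bound).** *Under Assumption 3.6, every student satisfies, for every $M\ge1$,*

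$$
\begin{aligned}
W_2^2(\rho_1,\hat\rho_1)\le\mathsf{Err}^2\le{}&c\,(M^2+D^2H^2M^4)(\mathcal L_0+\mathcal E)\\
&+c\,D^2\int_0^1C_s\Big[d\,(H^2M^4+\sigma_s^{-2})\,\mathcal L_s+\tau_s(M)\Big]ds,
\end{aligned} \tag{3.2}
$$

*where $c$ is a universal constant.*

The constant $C_s$, which is exponentiated in (1.1), now appears only as a weight on the starting time.

Lagrangian self-distillation [2] takes $\hat X_{s,t}(x)=x+(t-s)\hat v_{s,t}(x)$ and $v_t=\hat v_{t,t}$. Setting $M=1+\hat L$ and $C_s=\hat L$ in (3.2) gives the following bound.

**Corollary 3.8 (Self-distillation).** *Suppose that $\hat v_{s,t}$ is $\hat L$-Lipschitz in $x$ for all $s\le t$, and that Assumption 3.6 holds with $\sigma_s\ge\sigma_{\min}>0$. Then, for a universal constant $c$,*

$$
W_2^2(\rho_1,\hat\rho_1)\le c\,(1+\hat L)^5\big(1+dD^2(H^2+\sigma_{\min}^{-2})\big)\Big(\mathcal E+\mathcal L_0+\int_0^1\mathcal L_s\,ds\Big).
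$$

This replaces the factor $4e^{1+2\hat L}$ of [2] by a polynomial. In exchange, it uses conditions (ii)–(iv) and the Lipschitz bound off the diagonal $s=t$.

## 4 A Two-Mode Illustration

A one-dimensional example shows that the student's Jacobian must enter. It also separates our bounds from (1.1).

**Proposition 4.1 (Steep students amplify errors).** *Let $d=1$, $\mu=\frac12(\delta_{-1}+\delta_1)$, $\beta_t=t$ and $\sigma_t=1-(1-\sigma)t$ with $0<\sigma\le1$. Let $v=b$ and $M_*=\sigma e^{1/(2\sigma^2)}$. For every $M\in[2,M_*)$ there is a student whose one-step map is $2M$-Lipschitz, with*

$$
W_2(\rho_1,\hat\rho_1)\ge\frac M{10}\sqrt{\mathcal L_0},\qquad0<\mathcal L_0\le12M^{-3},\qquad\mathbb E|\hat X_{0,1}'(x_0)|^2\le4M .
$$

*If $M<\sigma e^{1/(5\sigma^2)}$, then also $\mathcal L_0\ge\sigma^6M^{-3}/125$.*

Letting $M\uparrow M_*$ shows that any constant in (1.1) that is valid for all students is at least $\sigma^2e^{1/\sigma^2}/100$.

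Now take $M=\sigma^{-13}$ and let $\sigma\to0$. The loss is bounded below by a power of $\sigma$, so the right-hand side of (1.1) diverges exponentially. For the same students, Corollary 3.5 with $p=2$ and $B^2=4M$ has $\delta\le14\sigma^3$, and it certifies $W_2=O(\sigma)$.

## 5 Conclusion

The Lagrangian loss controls the Wasserstein error with polynomial constants once the student's Jacobian is taken into account. For the exact drift of a Gaussian path, this holds for all bounded data and uniformly in the dimension. For smooth learned teachers, the two-time loss gives a similar guarantee. We have not determined the optimal powers. In particular, the power of $M$ in (1.2) lies between one and two, and we do not claim that the power of $\sigma$ is sharp.

## A The probability flow in units of the noise

Under Assumption 3.1, $I_t/\sigma_t=\lambda_ta+z$. Given $I_t/\sigma_t=y$, the law of $a$ is proportional to

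$$
\exp\big(\lambda_t\,y\cdot a-\lambda_t^2|a|^2/2\big)\,\mu(da).
$$

Write $\mathbb E_{t,y}$ for expectation under this law. Set $m_t(y)=\mathbb E_{t,y}[a]$ and $\xi=a-m_t(y)$, so that $|m_t|\le R$ and $|\xi|\le2R$.

Since $\dot I_t=(\dot\sigma_t/\sigma_t)I_t+\sigma_t\dot\lambda_ta$, the variable $y_t=x_t/\sigma_t$ solves

$$
\dot y_t=\dot\lambda_t\,m_t(y_t). \tag{A.1}
$$

Differentiating under the integral gives

$$
\nabla m_t(y)=\lambda_t\,\mathbb E_{t,y}[\xi\xi^\top]\succeq0,\qquad\nabla^2m_t(y)=\lambda_t^2\,\mathbb E_{t,y}[\xi\otimes\xi\otimes\xi]. \tag{A.2}
$$

All spatial derivatives of $m_t$ are bounded, so the flow $\Phi_{s,t}$ of (A.1) consists of smooth diffeomorphisms. We have $S=\Phi_{1,0}$, $X_{0,1}=\sigma S^{-1}$ and $0=\lambda_0\le\lambda_t\le\lambda_1=1/\sigma$.

## B Proofs for Section 3

### B.1 The backward flow

**Proof of Proposition 3.2.** Fix $y$ and let $y_t=\Phi_{1,t}(y)$. Write $\mathbb E_t=\mathbb E_{t,y_t}$ and $Q_t=\dot\lambda_t\lambda_t\mathbb E_t[\xi\xi^\top]\succeq0$. Define matrices by

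$$
\dot V_t=Q_tV_t,\quad V_1=\mathrm{Id},\qquad\qquad\dot U_t=-Q_tU_t,\quad U_0=\mathrm{Id}.
$$

Then $V_t=\nabla\Phi_{1,t}(y)$. For $Y\in\{U,V\}$ and any vector $w$, the derivative of $|Y_tw|^2$ is $\mp2\,Y_tw\cdot Q_tY_tw$, with the minus sign for $U$. Integrating gives

$$
\|Y_t\|\le1,\qquad\int_0^1\dot\lambda_t\lambda_t\,\mathbb E_t\big[(w\cdot Y_t^\top\xi)^2\big]dt\le\tfrac12|w|^2. \tag{B.1}
$$

*(a)* We have $\nabla S(y)=V_0$ and $|S(y)-y|\le R\int_0^1\dot\lambda_t\,dt=K$.

*(b)* The second variation $Z_t=\nabla^2\Phi_{1,t}(y)[w,w']$ satisfies

$$
\dot Z_t=Q_tZ_t+\dot\lambda_t\nabla^2m_t(y_t)[V_tw,V_tw'],\qquad Z_1=0.
$$

Since $Q_t$ is symmetric, the terms containing it cancel in the derivative of $U_t^\top Z_t$. Integrating this derivative and using (A.2) gives

$$
\nabla^2S(y)=-\int_0^1\dot\lambda_t\lambda_t^2\,\mathbb E_t\big[U_t^\top\xi\otimes V_t^\top\xi\otimes V_t^\top\xi\big]dt .
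$$

Pair one index with a unit vector $n$ and the other two with a matrix $F$. For some ordering $(Y,Y',Y'')$ of $(U,V,V)$, the result is bounded in absolute value by

$$
\int_0^1\dot\lambda_t\lambda_t\,\mathbb E_t\Big[|n\cdot Y_t^\top\xi|\ \lambda_t|Y_t'^\top\xi|\ |FY_t''^\top\xi|\Big]dt .
$$

The middle factor satisfies $\lambda_t|Y_t'^\top\xi|\le2K$. Apply Cauchy–Schwarz to the other two factors, and use (B.1) for $n$ and for each row of $F$. The integral is at most

$$
2K\cdot2^{-1/2}\cdot2^{-1/2}\|F\|_F=K\|F\|_F .
$$

Taking the supremum over $\|F\|_F\le1$ proves (b).

*(c)* Fix $x$, and let $\hat y_t=\hat X_{0,t}(x)/\sigma_t$ and $y_t=\Phi_{1,t}(G(x))$. The curve $\hat y$ solves (A.1) with the additional forcing $r_{0,t}(x)/\sigma_t$. By (A.2), the map $m_t$ is monotone, so for almost every $t$,

$$
\frac d{dt}|\hat y_t-y_t|\ge-\frac{|r_{0,t}(x)|}{\sigma_t}.
$$

The two curves meet at $t=1$. Therefore $|x-S(G(x))|\le\int_0^1|r_{0,t}(x)|\sigma_t^{-1}dt$, and Cauchy–Schwarz gives (c). ∎

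### B.2 Approximate right inverses

We first construct a matrix field that detects the small singular values of $\nabla S$. Its gradient is controlled by its own trace, which is what preserves the linear dependence on the loss.

**Lemma B.1.** *Let $S$ be as in Proposition 3.3 and let $\kappa>0$. There is a $C^1$ field $\Pi(y)$ of positive semidefinite matrices with the following properties.*

1. *$\operatorname{tr}\Pi\le1$, and $\operatorname{tr}\Pi\ge9/25$ wherever $\nabla S$ has a singular value at most $\kappa/2$.*
2. *$|\operatorname{tr}(\Pi\,\nabla S\,J)|\le\kappa\|J\|\operatorname{tr}\Pi$ for every matrix $J$.*
3. *$\|\nabla\Pi\|_F\le8K\kappa^{-1}\sqrt{\operatorname{tr}\Pi}$.*

**Proof.** Put $A=\nabla S$, $Z=AA^\top/\kappa^2$ and $\phi(\chi)=(1-\chi)_+^2$. Define

$$
\theta=\operatorname{tr}\phi(Z),\qquad\Pi=\frac{\phi(Z)}{1+\theta}.
$$

At a fixed point $y$, take a singular value decomposition $A=\kappa\sum_k\sqrt{\chi_k}\,e_kf_k^\top$. Property 1 follows from $\phi(1/4)=9/16$. Property 2 holds because $|A^\top e_k|\le\kappa$ whenever $\phi(\chi_k)\ne0$.

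For property 3, let $T^i_{kl}=e_k\cdot(\partial_iA)f_l$. By (b), for each $k$,

$$
\sum_{i,l}(T^i_{kl})^2\le K^2,\qquad\sum_{i,l}(T^i_{lk})^2\le K^2 .
$$

We use the Daleckii–Krein formula [17, Theorem V.3.3]. It states that, for a $C^1$ function $\phi$, the map $Z\mapsto\phi(Z)$ is $C^1$. In an eigenbasis of $Z$, its derivative multiplies entry $(k,l)$ by the divided difference $\phi[\chi_k,\chi_l]$, where $\phi[\chi,\chi]=\phi'(\chi)$. Thus

$$
e_k\cdot\big(\partial_i\phi(Z)\big)e_l=\kappa^{-1}\phi[\chi_k,\chi_l]\big(\sqrt{\chi_l}\,T^i_{kl}+\sqrt{\chi_k}\,T^i_{lk}\big). \tag{B.2}
$$

For $0\le\chi\le\chi'$ we claim that $|\phi[\chi,\chi']|\sqrt{\chi'}\le2\sqrt{\phi(\chi)}$. There are three cases.

- If $\chi'\le1$, then $|\phi[\chi,\chi']|=2-\chi-\chi'\le2(1-\chi)$.
- If $\chi<1<\chi'$, then $|\phi[\chi,\chi']|=(1-\chi)^2/(\chi'-\chi)$ and $\sqrt{\chi'}(1-\chi)\le\chi'-\chi$.
- If $\chi\ge1$, both sides vanish.

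Consequently

$$
\|\nabla\phi(Z)\|_F^2\le\frac8{\kappa^2}\sum_{i,k,l}\big(\phi(\chi_k)+\phi(\chi_l)\big)\big((T^i_{kl})^2+(T^i_{lk})^2\big)\le\frac{32K^2\theta}{\kappa^2}.
$$

For a unit vector $n$, taking the trace in (B.2) and using (b) gives

$$
|\partial_n\theta|\le\frac4\kappa\sum_k\sqrt{\phi(\chi_k)}\,|e_k\cdot(\partial_nA)f_k|\le\frac4\kappa\sqrt\theta\,\|\partial_nA\|_F\le\frac{4K\sqrt\theta}\kappa .
$$

Finally, $\|\phi(Z)\|_F\le\sqrt\theta$ and $\sqrt\theta/(1+\theta)\le1/2$. The quotient rule yields

$$
\|\nabla\Pi\|_F\le\frac K\kappa\,\frac{\sqrt\theta}{1+\theta}\big(\sqrt{32}+2\big)\le\frac{8K}\kappa\sqrt{\frac\theta{1+\theta}}.\qquad∎
$$

**Proof of Proposition 3.3.** Expectations are over $x\sim\mathsf N(0,\mathrm{Id})$. Put

$$
u=S\circ G-\mathrm{id},\qquad\epsilon=\|u\|_2,\qquad w=(\|\nabla G\|/N-1)_+,\qquad\omega=\|w\|_2 .
$$

We may assume that $\epsilon$ and $\omega$ are finite. Apply Lemma B.1 with $\kappa=1/(2N)$, and set $P=\Pi\circ G$ and $q^2=\mathbb E\operatorname{tr}P$. Both $u$ and $P$ belong to the Gaussian Sobolev space $W^{1,2}$.

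*Step 1: small singular values are rare.* For a vector field $F\in W^{1,2}$, let $\delta F=x\cdot F-\nabla\cdot F$ be its Gaussian divergence. By Gaussian integration by parts and [18, Proposition 1.3.1], for $g\in W^{1,2}$,

$$
\mathbb E[F\cdot\nabla g]=\mathbb E[g\,\delta F],\qquad\mathbb E(\delta F)^2\le\mathbb E|F|^2+\mathbb E\|\nabla F\|_F^2 .
$$

Apply this to the $i$th row of $P$ and to $g=u_i$, and sum over $i$. By Cauchy–Schwarz,

$$
|\mathbb E\operatorname{tr}(P\nabla u)|\le\epsilon\big(\mathbb E\|P\|_F^2+\mathbb E\|\nabla P\|_F^2\big)^{1/2}.
$$

We have $\|P\|_F^2\le\operatorname{tr}P\le1$ and $\|\nabla G\|\le N(1+w)$. Property 3 and the chain rule give $\|\nabla P\|_F\le16KN^2(1+w)\sqrt{\operatorname{tr}P}$. Hence

$$
|\mathbb E\operatorname{tr}(P\nabla u)|\le\epsilon\,(1+16KN^2)(q+\omega).
$$

On the other hand, $\nabla u=\nabla S(G)\nabla G-\mathrm{Id}$. Property 2 therefore gives, almost everywhere,

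$$
\operatorname{tr}P\le\tfrac12(1+w)\operatorname{tr}P-\operatorname{tr}(P\nabla u).
$$

Take expectations and use $\mathbb E[w\operatorname{tr}P]\le\omega q$. With $\epsilon'=2(1+16KN^2)\epsilon$, we obtain

$$
q^2\le\omega q+\epsilon'(q+\omega).
$$

If $q>\omega$, the right-hand side is at most $(\omega+2\epsilon')q$. So $q\le\omega+2\epsilon'$ in every case.

Let $\Omega_1$ be the event that $\nabla S(G(x))$ has a singular value at most $1/(4N)$. Let $\Omega_2$ be the event that $|u(x)|>1/(64KN^2)$. Property 1 and Markov's inequality give

$$
\sqrt{\mathbb P(\Omega_1)}\le\tfrac53\big(\omega+4\epsilon+64KN^2\epsilon\big),\qquad\sqrt{\mathbb P(\Omega_2)}\le64KN^2\epsilon. \tag{B.3}
$$

*Step 2: local inversion.* Fix $x\notin\Omega_1\cup\Omega_2$ and let $A=\nabla S(G(x))$, so that $\|A^{-1}\|\le4N$. Consider the map

$$
y\mapsto y-A^{-1}(S(y)-x)
$$

on the closed ball with center $G(x)$ and radius $8N|u(x)|\le1/(8KN)$. By (b), $\nabla S$ is $K$-Lipschitz. The derivative of this map therefore has norm at most $4N\cdot K/(8KN)=1/2$ on the ball.

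The map moves the center by at most $4N|u(x)|$, so it sends the ball into itself and has a fixed point there. Since $S$ is injective, that fixed point is $S^{-1}(x)$. Thus $|G(x)-S^{-1}(x)|\le8N|u(x)|$.

*Step 3: conclusion.* For every $x$, property (a) gives $|G(x)-S^{-1}(x)|\le|u(x)|+2K$. Therefore

$$
|G-S^{-1}|\le(1+8N)|u|+2K(\mathbf 1_{\Omega_1}+\mathbf 1_{\Omega_2}).
$$

By (B.3), the $L^2$ norm of the right-hand side is at most

$$
\Big(1+8N+\tfrac{40}3K+\tfrac{1024}3K^2N^2\Big)\epsilon+\tfrac{10}3K\omega.\qquad∎
$$

**Proof of Theorem 3.4.** Apply Proposition 3.3 with $G=\hat X_{0,1}/\sigma$, $K=R/\sigma$ and $N=M/\sigma$. Its hypotheses hold by Proposition 3.2, which also gives $\|S\circ G-\mathrm{id}\|_2\le\sqrt{\Gamma\mathcal L_0}$. Since $\mathsf{Err}=\sigma\|G-S^{-1}\|_2$, we obtain (3.1). ∎

**Proof of Corollary 3.5.** For $M\ge1$, the bracket in (3.1) is at most $365R^2M^2\sigma^{-3}$. If $p=\infty$, take $M=B$. Otherwise $\tau(M)\le(B/M)^p$, because $(t-1)_+^2\le t^p$ for $t\ge0$. Thus

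$$
W_2(\rho_1,\hat\rho_1)\le365R\,\delta\,(M/B)^2+4R\,(B/M)^{p/2}.
$$

Take $M=B\delta^{-2/(p+4)}$, or let $M\to\infty$ if $\delta=0$. ∎

### B.3 General teachers

We will show that the student pays a cost near every unstable trajectory. The next lemma converts this local cost into a probability bound.

**Lemma B.2.** *Let $Y\sim\nu*\mathsf N(0,\varsigma^2\mathrm{Id})$ for a probability measure $\nu$, and let $g\ge0$ be Borel. Fix $0<l\le\varsigma$ and put $h=l/\sqrt{8d}$. Suppose that on an event $\Omega$ there is a direction $n$, which may be random, with the following property: $g$ has average at least $1$ on every segment of length $2h$ that is parallel to $n$ and contained in $\bar B(Y,l)$. Then $\mathbb P(\Omega)\le9\,\mathbb Eg(Y)$.*

**Proof.** Let $z'$ be an independent standard Gaussian vector, and define

$$
\Psi(p)=\mathbb E\big[g(p+hz')\,\mathbf 1_{|z'|^2\le2d}\big].
$$

The restriction ensures that $|hz'|\le l/2$.

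Split $z'$ into its components along $n$ and orthogonal to $n$. The orthogonal component has squared norm at most $2(d-1)$ with probability at least $1/2$. The parallel component has density at least $0.24$ on $[-1,1]$. Hence, on $\Omega$, we have $\Psi\ge0.24$ throughout $\bar B(Y,l/2)$.

It now suffices to construct $Y^\circ$ with

$$
|Y^\circ-Y|\le l/2,\qquad\mathbb E\Psi(Y^\circ)\le\tfrac{15}7\,\mathbb Eg(Y),
$$

because $15/(7\cdot0.24)<9$. Enlarge the probability space so that $Y=a+\varsigma z$ with independent $a\sim\nu$ and $z\sim\mathsf N(0,\mathrm{Id})$. After conditioning on $a$, translating and rescaling, we may assume that $Y$ is standard Gaussian and $l\le1$.

If $|Y|\le l/(2h^2)$, set $Y^\circ=\sqrt{1-h^2}\,Y$. Then $|Y^\circ-Y|\le h^2|Y|\le l/2$. Since $\sqrt{1-h^2}\,Y+hz'$ is standard Gaussian, this region contributes at most $\mathbb Eg(Y)$ to $\mathbb E\Psi(Y^\circ)$.

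If $|Y|>l/(2h^2)$, set $Y^\circ=Y-\frac l2Y/|Y|$. For fixed $z'$ with $|hz'|\le l/2$, the map $Y\mapsto Y^\circ+hz'$ is injective on this region. It does not increase the norm, so it does not decrease the Gaussian density. Its Jacobian determinant is

$$
\Big(1-\frac l{2|Y|}\Big)^{d-1}\ge1-dh^2\ge\frac78 .
$$

By a change of variables, this region contributes at most $\frac87\mathbb Eg(Y)$. ∎

**Proof of Theorem 3.7.** Let $x_t=X_{0,t}(x_0)$ be the true trajectory. Set

$$
\zeta=\operatorname{def}(x),\qquad\eta_s(p)=\int_s^1|r_{s,t}(p)|\,dt,\qquad N=8M,\qquad\varrho=\frac1{18N^2H}.
$$

By Cauchy–Schwarz, $\mathbb E\zeta^2\le\mathcal E$ and $\mathbb E\,\eta_s(x_s)^2\le\mathcal L_s$.

Let $J_{s,t}$ solve $\partial_tJ_{s,t}=\nabla v_t(x_t)J_{s,t}$ with $J_{s,s}=\mathrm{Id}$. Condition (i) gives $\|J_{s,t}\|\le\exp\int_s^tC_u\,du$. Call the seed $x_0$ *stable* if $\|J_{s,t}\|\le N$ for all $s\le t$.

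*Step 1: curves near the true trajectory.* Suppose that $\|J_{u,t}\|\le N$ whenever $s\le u\le t\le T$. Let $y$ be a curve on $[s,T]$ with

$$
\epsilon_y:=|y_s-x_s|+\operatorname{def}(y)+\zeta\le\varrho .
$$

By Duhamel's formula and (ii), the function $m(t)=\max_{u\in[s,t]}|y_u-x_u|$ satisfies

$$
m(t)\le N\epsilon_y+\tfrac12NH\,m(t)^2 .
$$

As long as $m(t)\le2N\varrho$, the last term is at most $m(t)/18$, so $m(t)\le\frac{18}{17}N\epsilon_y<2N\varrho$. By continuity this holds up to time $T$, and hence

$$
\max_{[s,T]}|y-x|\le2N\epsilon_y. \tag{B.4}
$$

Let $y'$ be a second such curve, and put $\Delta=y-y'$. By (B.4) and (ii), $\nabla v_t$ differs from $\nabla v_t(x_t)$ by at most $2N\varrho H_t$ on the segment from $y_t$ to $y_t'$. Duhamel's formula now gives

$$
|\Delta_t-J_{s,t}\Delta_s|\le N\big(\operatorname{def}(y)+\operatorname{def}(y')\big)+\tfrac19\max_{[s,T]}|\Delta| .
$$

It follows that $\max|\Delta|\le\frac98N\big(|\Delta_s|+\operatorname{def}(y)+\operatorname{def}(y')\big)$. Substituting this back,

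$$
|\Delta_T-J_{s,T}\Delta_s|\le M|\Delta_s|+9M\big(\operatorname{def}(y)+\operatorname{def}(y')\big). \tag{B.5}
$$

*Step 2: instability persists over a range of starting times.* Let $\Omega$ be the event that $x_0$ is unstable and $\zeta\le\varrho/4$. On $\Omega$, let $T$ be the first time at which $\max_{s\le T}\|J_{s,T}\|=N$. Step 1 then applies on every interval $[s,T]$. Define

$$
\Omega_s=\Omega\cap\{s\le T,\ \|J_{s,T}\|\ge4M\}.
$$

Choose $s_*$ with $\|J_{s_*,T}\|=N$, so that $\int_{s_*}^TC_u\,du\ge\log N>\log2$. Since $J_{s_*,T}=J_{s,T}J_{s_*,s}$, we have $\|J_{s,T}\|\ge N/2=4M$ whenever $s\ge s_*$ and $\int_{s_*}^sC_u\,du\le\log2$. By Fubini's theorem,

$$
(\log2)\,\mathbb P(\Omega)\le\int_0^1C_s\,\mathbb P(\Omega_s)\,ds. \tag{B.6}
$$

*Step 3: instability costs residual or steepness.* Fix $s$ for which (iv) holds, and put

$$
l=\min(\varrho/2,\sigma_s),\qquad h=\frac l{\sqrt{8d}},\qquad w=(j_s/M-1)_+,\qquad g=400\,\frac{\eta_s^2}{h^2}+20w .
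$$

On $\Omega_s$, choose a unit vector $n$ with $|J_{s,T}n|\ge4M$. We claim that the hypothesis of Lemma B.2 holds with $Y=x_s$.

Suppose instead that $g$ has average less than $1$ on one of the segments in that lemma. Then the integral of $w$ over the segment is less than $h/10$. Moreover, each outer quarter of the segment contains a point where $\eta_s<h/10$. Call these points $p$ and $p'$, with $p-p'=\ell n$ and $\ell\ge h$.

The curves $t\mapsto\hat X_{s,t}(p)$ and $t\mapsto\hat X_{s,t}(p')$ satisfy the condition of Step 1, because $\varrho/2+h/10+\varrho/4\le\varrho$. By (B.5),

$$
|\hat X_{s,T}(p)-\hat X_{s,T}(p')|\ge3M\ell-1.8Mh .
$$

Integrating $j_s\le M(1+w)$ from $p'$ to $p$ bounds the same quantity above by $M\ell+0.1Mh$. Hence $2\ell\le1.9h$, a contradiction.

Lemma B.2 therefore gives

$$
\mathbb P(\Omega_s)\le3600\,h^{-2}\mathcal L_s+180\,\tau_s(M),\qquad h^{-2}\le8d\,(4\varrho^{-2}+\sigma_s^{-2}). \tag{B.7}
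$$

*Step 4: conclusion.* Let $\Omega'=\{\eta_0(x_0)+\zeta>\varrho/4\}$. Markov's inequality gives $\mathbb P(\Omega')\le32\varrho^{-2}(\mathcal L_0+\mathcal E)$.

Outside $\Omega\cup\Omega'$ the seed is stable, and (B.4) applies to $y_t=\hat X_{0,t}(x_0)$ on $[0,1]$. On $\Omega\cup\Omega'$ we use (iii). In both cases,

$$
|\hat X_{0,1}(x_0)-X_{0,1}(x_0)|\le16M\big(\eta_0(x_0)+\zeta\big)+D\,\mathbf 1_{\Omega\cup\Omega'} .
$$

Square and take expectations. Then (B.6), (B.7) and $\varrho^{-1}=1152HM^2$ give (3.2). ∎

## C Proof for Section 4

**Proof of Proposition 4.1.** Write $X_t=X_{0,t}$ and $X=X_1$, and let $\varphi$ be the standard Gaussian density. Here $m_t(y)=\tanh(\lambda_ty)$, so (A.1) gives

$$
X_t'(x)=\sigma_t\exp\int_0^t\dot\lambda_s\lambda_s\operatorname{sech}^2\big(\lambda_s\Phi_{0,s}(x)\big)\,ds. \tag{C.1}
$$

Thus $X$ is odd and increasing, it is concave on $[0,\infty)$, and $X'(0)=M_*$. Also $X(x)\le\sigma x+1$ for $x\ge0$. Hence there is $\ell\in(0,2/M]$ with $X(\ell)=M\ell$. By concavity, $X(x)\ge Mx$ on $[0,\ell]$ and $X'\le M$ on $[\ell,\infty)$.

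Define $G(x)=Mx|x|/\ell$ on $[-\ell,\ell]$ and $G=X$ elsewhere. This map is increasing and $2M$-Lipschitz. The function $u=X^{-1}\circ G-\mathrm{id}$ is odd and vanishes outside $[-\ell,\ell]$. On $[0,\ell]$ we have $0\le X^{-1}(G(x))\le x^2/\ell$, so

$$
x-x^2/\ell\le|u(x)|\le x .
$$

Take the student

$$
\hat X_{0,t}(x)=X_t\big(x+\min(2t,1)\,u(x)\big),
$$

and extend it to other starting times by $\hat X_{s,t}(x)=x+\hat X_{0,t}(x)-\hat X_{0,s}(x)$. Then $\hat X_{0,1}=G$.

The residual $r_{0,t}(x)$ equals $2X_t'(x+2tu(x))\,u(x)$ for $t<1/2$ and vanishes for $t>1/2$. For $t\le1/2$ we have $\lambda_t\le1$, so (C.1) gives $1/2\le X_t'\le\sqrt e$. Since $\ell\le1$ and $\int_0^\ell(x-x^2/\ell)^2dx=\ell^3/30$,

$$
\frac{\varphi(1)}{30}\ell^3\le\tfrac12\mathbb Eu^2\le\mathcal L_0\le2e\,\mathbb Eu^2\le\frac{4e\varphi(0)}3\ell^3\le1.5\,\ell^3. \tag{C.2}
$$

In particular, $0<\mathcal L_0\le12M^{-3}$.

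Both $X$ and $G$ are increasing, so their coupling through a common seed is optimal. Therefore

$$
W_2^2(\rho_1,\hat\rho_1)=\mathbb E|X-G|^2\ge\frac{\varphi(1)}{15}M^2\ell^3\ge0.016\,M^2\ell^3\ge\frac{M^2}{100}\mathcal L_0 .
$$

Gaussian integration by parts and $|G(x)|\le|x|+1$ give

$$
\mathbb E(G')^2\le2M\,\mathbb EG'=2M\,\mathbb E[x_0G(x_0)]\le4M .
$$

Finally, let $M<\sigma e^{1/(5\sigma^2)}$, and suppose that $X(\ell)\le\sigma^2$. The curve $\Phi_{0,s}(\ell)$ is nondecreasing in $s$, so $0\le\lambda_s\Phi_{0,s}(\ell)\le1$ throughout. Since $\operatorname{sech}^2(1)>2/5$, (C.1) gives $X'(\ell)\ge\sigma e^{1/(5\sigma^2)}>M$, a contradiction. Hence $\ell>\sigma^2/M$, and (C.2) yields $\mathcal L_0\ge\sigma^6M^{-3}/125$. ∎
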